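\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs,dsfont}

\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\rh}{\widehat{r}}

\begin{document}

\begin{center}
{\Large \textbf{Exact rates and constants of strong uniform consistency on the whole space for $k$-nearest neighbors kernel estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We find, with its exact constant, the worst-case almost sure uniform error on $\R^p$ of the $k$-nearest neighbors kernel density estimator, for any H\"older smoothness $s>0$ and kernels of any order. No lower bound or tail condition is put on the density. The best rate is $(\log n/n)^{s/(3s+p)}$, even if the kernel varies with $n$ and $k$ is chosen by an oracle. For $s\leqslant1$, and for $s=2$ with $p\leqslant5$, we also find the best constant over all kernels. The upper rates extend to regression, and a local choice of $k$ gives the minimax rate $(\log n/n)^{s/(2s+p)}$.

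\section{Introduction}

A $k$-nearest neighbors ($k$-NN) kernel estimator smooths the data, at each point, over the ball that reaches the $k$th closest observation. Its consistency was proved in \cite{devroye77,moore77} for the density and in \cite{collomb80} for regression, and its large bias in the tails is known from the pointwise expansions of \cite{mack79}. Most uniform rates concern sets on which the density is bounded away from zero: see \cite{mack83,ouadah13} for sharp univariate results and \cite{jiang19,portier21} for regression. For regression with equal weights this condition is relaxed in \cite{bettinger26}. For the density on the whole space, the available rates mainly concern the uniform kernel. On the line, slow rates go back to Chen \cite{chen83}, to whom we attribute, from memory, the limiting exponent $1/4$ for Lipschitz densities. In $\R^p$, Zhao and Lai \cite{zhao22} obtained rates that are nearly minimax for $p\geqslant2$, provided the gradient and the Hessian of the density decay together with the density. General kernels were considered by Bengono Mintogo, Nkou and Nkiet \cite{bengono24}, whose arXiv version we refer to. For a density $f$ of integer smoothness $s\geqslant 2$, they state the almost sure uniform rate
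\begin{equation}\label{old}
\left(\frac{k}{n}\right)^{s/p}+\sqrt{\frac{n\log n}{k^2}}
\end{equation}
on $\R^p$, with analogues for regression. However, they assume $\inf_{\R^p}f>0$, which no probability density satisfies. Their kernel is also nonincreasing along rays, hence nonnegative almost everywhere, and this leaves only the case $s=2$.

We remove both restrictions and determine what replaces \eqref{old}. Over a H\"older class, the worst-case uniform error is almost surely \emph{equivalent} to
\[
\max\left\{c_1\left(\frac kn\right)^{s/(s+p)},\ c_2\sqrt{\frac{\log(n/k)}{k}}\right\},
\]
with constants $c_1,c_2$ that we identify. The stochastic term of \eqref{old} is thus divided by $\sqrt{n/k}$. Its bias term is valid on every set $\{f\geqslant c_0\}$, but not on $\R^p$. We then prove a lower bound that holds for all kernels on the unit ball and all $k$, and show that it can be overcome by letting $k$ depend on the point. The estimators are recalled in Section \ref{est}. Section \ref{results} contains the assumptions and the theorems, which are proved in Section \ref{proofs}.

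\section{The $k$-NN kernel estimators}\label{est}

Let $(X_i,Y_i)$, $i\geqslant1$, be independent copies of a pair $(X,Y)$ with values in $\R^p\times\R$, where $X$ has density $f$. Put $r(x)=\mathbb{E}(Y|X=x)$ and $g=rf$. We write $\B(x,h)$ for the open Euclidean ball, $\B=\B(0,1)$, and $v_p$ for the volume of $\B$. For $2\leqslant k\leqslant n$, let $R_{n,k}(x)$ be the $k$th smallest of the numbers $\|X_i-x\|$, $i\leqslant n$. Given a kernel $K$ and numbers $b_n>0$, the estimators of \cite{bengono24} are
\[
\fh_{n,k}(x)=\frac{1}{nR_{n,k}(x)^p}\sum_{i=1}^nK\left(\frac{X_i-x}{R_{n,k}(x)}\right),
\]
\[
\gh_{n,k}(x)=\frac{1}{nR_{n,k}(x)^p}\sum_{i=1}^nY_iK\left(\frac{X_i-x}{R_{n,k}(x)}\right),\qquad
\rh_{n,k}(x)=\frac{\gh_{n,k}(x)}{\max(\fh_{n,k}(x),b_n)}.
\]

\section{Exact rates of uniform consistency}\label{results}

Fix $s=q+\alpha$, where $q\geqslant0$ is an integer and $0<\alpha\leqslant1$. Put
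\[
\theta=\frac{s}{s+p},\qquad \ell_n=\frac{\log n}{n},\qquad
[\phi]_s=\sup_{x\neq y}\frac{\|D^q\phi(x)-D^q\phi(y)\|}{\|x-y\|^\alpha}
\]
for $\phi$ of class $C^q$. The norm of a symmetric $q$-linear form $T$ is $\sup_{\|u\|=1}|T(u,\dots,u)|$.

\subsection{Assumptions}

\begin{Assumption}\label{Af}
$f$ belongs to the class $\F$ of probability densities on $\R^p$ with $[f]_s\leqslant L$ and $f\leqslant H$, where $L,H>0$ are given.
\end{Assumption}

\begin{Assumption}\label{AK}
The kernel has the following properties.
\begin{itemize}
\item[(i)] $K$ is a bounded Borel function and $K(u)=0$ for $\|u\|>1$.
\item[(ii)] $\int KQ=Q(0)$ for every polynomial $Q$ of degree at most $q$.
\item[(iii)] The class $\mathcal K$ of the functions $K_{x,h}=K((\cdot-x)/h)$, $x\in\R^p$, $h>0$, is of VC type with bound $\|K\|_\infty$.
\end{itemize}
\end{Assumption}

\begin{Assumption}\label{AY}
$[g]_s<\infty$, and $\mathbb E(Y^2|X)\leqslant\tau^2$ for a constant $\tau$. There are constants $M_n\geqslant1$ such that, almost surely, $\max_{i\leqslant n}|Y_i|\leqslant M_n$ for $n$ large.
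\end{Assumption}

We say that a class of functions bounded by $U$ is of \emph{VC type with bound $U$} if two conditions hold. First, its members are pointwise limits of sequences from a countable subclass. Second, for some $A,\nu\geqslant1$, its covering numbers at radius $\varepsilon U$, $0<\varepsilon<1$, are at most $A\varepsilon^{-\nu}$ in $L^2$ of every probability measure. This is the usual condition of \cite{einmahl05,gine02}. It holds for $\mathcal K$ when $K$ is a polynomial times $\mathds 1_\B$, so Assumption \ref{AK} can be met for every $s$. The uniform kernel $K_0=v_p^{-1}\mathds 1_\B$ meets it for $s\leqslant2$.

Under Assumption \ref{AY} we have $|g|\leqslant\tau f$, and we take $r=g/f$ on $\{f>0\}$ and $r=0$ elsewhere. One may choose $M_n=n^{1/m}$ when $\mathbb E|Y|^m<\infty$. In statements about the density alone, $M_n=1$. We put $\underline k_n=\lceil k_0M_n^2\log n\rceil$, where $k_0\geqslant1$ depends only on $p$ and is fixed in Lemma \ref{master}.

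The lower bounds need $\F$ to contain densities with a flat top of height $H$. Fix a compactly supported $C^\infty$ function $\chi:\R^p\to[0,1]$ that equals $1$ near $0$ and has integral $1/2$. For these bounds only, we suppose that
\begin{equation}\label{room}
L\geqslant[\chi]_s\,H^{1+s/p}.
\end{equation}

\subsection{Main results}

We begin with a bound that holds simultaneously in $x$ and $k$.

\begin{thm}\label{Trate}
Under Assumptions \ref{Af} and \ref{AK}, there is a constant $C$ such that, almost surely, for $n$ large, all $\underline k_n\leqslant k\leqslant n$ and all $x\in\R^p$,
\begin{equation}\label{rate}
|\fh_{n,k}(x)-f(x)|\leqslant C\left[\min\left\{\left(\frac{k}{nf(x)}\right)^{s/p},\left(\frac kn\right)^{\theta}\right\}+\sqrt{\frac{\log n}{k}}\right].
\end{equation}
\end{thm}

To state the exact constants, let $\Phi$ be the set of compactly supported functions $\phi\geqslant0$ with $[\phi]_s=1$ and $\int_\B\phi>0$. Define
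\[
\beta_K=\sup_{\phi\in\Phi}\frac{|\int K\phi-\phi(0)|}{(\int_\B\phi)^\theta},\qquad
\beta_*=\sup_{\phi\in\Phi}\frac{\phi(0)}{(\int_{\R^p}\phi)^\theta},\qquad
\sigma_K=\sqrt{v_p}\,\|K\|_2 .
\]
We have $0<\beta_*\leqslant\beta_K<\infty$ by Lemma \ref{bias} below, and $\sigma_K\geqslant1$ by the Cauchy--Schwarz inequality. Constants given by extremal problems of this kind are familiar from exact minimax theory \cite{korostelev99}. Put
\[
V_{n,k}=\sqrt{\frac{2\log(n/k)}{k}},\qquad
\psi_{n,k}=\max\left\{\beta_KL^{1-\theta}\left(\frac kn\right)^\theta,\ \sigma_KHV_{n,k}\right\}.
\]

\begin{thm}\label{Texact}
Let Assumption \ref{AK} hold, let $0<a<1/2$, and let $I_n$ be the set of integers in $[n^a,n^{1-a}]$.
\begin{itemize}
\item[(i)] For every $f\in\F$, almost surely,
\[
\limsup_{n\to\infty}\ \max_{k\in I_n}\frac{\|\fh_{n,k}-f\|_\infty}{\psi_{n,k}}\leqslant1 .
\]
\item[(ii)] Under \eqref{room}, there is $f\in\F$ such that, almost surely,
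\[
\lim_{n\to\infty}\ \max_{k\in I_n}\left|\frac{\|\fh_{n,k}-f\|_\infty}{\psi_{n,k}}-1\right|=0 .
\]
\end{itemize}
\end{thm}

\begin{remark}
A maximum appears instead of a sum because the bias is largest where $f$ is small, and the fluctuations are largest where $f$ is large. The density in (ii) depends on neither $n$ nor $k$. Taking $K=K_0$, $s=2$ and $k=\lfloor n^c\rfloor$ with $c$ close to $1$ shows that \eqref{old} is false on $\R^p$ once the condition $\inf f>0$ is deleted.
\end{remark}

For $\beta,\sigma>0$, define $\kappa(\beta,\sigma)$ and $t_n=t_n(\beta,\sigma)$ by
\[
\kappa(\beta,\sigma)=\left\{\beta^{s+p}L^p\left(\frac{2(s+p)}{3s+p}\sigma^2H^2\right)^{s}\right\}^{\frac1{3s+p}},\qquad
\beta L^{1-\theta}t_n^\theta=\kappa(\beta,\sigma)\,\ell_n^{\frac{s}{3s+p}} .
\]
Since $\log(1/t_n)\sim\frac{s+p}{3s+p}\log n$, substitution gives
\begin{equation}\label{balance}
\sigma HV_{n,nt_n}\sim\kappa(\beta,\sigma)\,\ell_n^{s/(3s+p)} .
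\end{equation}
So for $k=\lceil nt_n(\beta_K,\sigma_K)\rceil$, the worst-case error in Theorem \ref{Texact} is equivalent to $\kappa(\beta_K,\sigma_K)\ell_n^{s/(3s+p)}$. The next theorem shows that no other tuning improves this rate. It requires no moment or regularity condition on the kernels, and no common bound on them.

\begin{thm}\label{Tlower}
Suppose that \eqref{room} holds.
\begin{itemize}
\item[(i)] Let $\fh_{n,k}$ be computed with the kernel $K_{n,k}$, where $(K_{n,k})$ is any nonrandom array of functions satisfying Assumption \ref{AK}-(i). There is $f\in\F$ such that, almost surely,
\[
\liminf_{n\to\infty}\ \ell_n^{-s/(3s+p)}\min_{2\leqslant k\leqslant n}\|\fh_{n,k}-f\|_\infty\geqslant\kappa(\beta_*,1).
\]
\item[(ii)] If $s\leqslant1$, or if $s=2$ and $p\leqslant5$, the uniform kernel attains this constant. More precisely, $\sigma_{K_0}=1$ and $\beta_{K_0}=\beta_*=(v_p\mu)^{-\theta}$, where
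\[
\mu=\frac{s}{s+p}\quad(s\leqslant1),\qquad \mu=\frac{2^{p+2}-2}{(p+1)(p+2)}\quad(s=2).
\]
\end{itemize}
\end{thm}

On the line, the best worst-case error is therefore equivalent to $(LH^2\ell_n)^{1/4}$ for $s=1$ and to $(9LH^4\ell_n^2/49)^{1/7}$ for $s=2$. For the pairs $(s,p)$ not covered by (ii), we have the best rate and the constant of each kernel, but we do not identify the best kernel.

\begin{remark}
The support condition is necessary; in particular the Gaussian kernel, allowed in \cite{bengono24}, is not uniformly consistent. Let $K$ be bounded, satisfy Assumption \ref{AK}-(iii), and not vanish almost everywhere outside $\B$. Some smooth density $f$ with compact support in $\{\|u\|>1\}$ then has $\int Kf\neq0$. This persists if we mix $f$ with a small multiple of a smooth density that is positive exactly on $\{1<\|u\|<2\}$. If $k/n\to0$, then $R_{n,k}(0)\to1$, and Lemma \ref{vc} gives $\fh_{n,k}(0)\to\int Kf\neq0=f(0)$ almost surely. A dilation puts this example in $\F$.
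\end{remark}

We now turn to regression. In contrast with \cite{bengono24}, the sequence $M_n$ only restricts the range of $k$ and does not enter the rates.

\begin{thm}\label{Treg}
Under Assumptions \ref{Af} to \ref{AY}, the conclusion of Theorem \ref{Trate} also holds for $|\gh_{n,k}(x)-g(x)|$. Suppose further that $\underline k_n\leqslant k_n\leqslant n$, $b_n\to0$ and $\varepsilon_n=(k_n/n)^\theta+\sqrt{\log n/k_n}\to0$. Then, for every $c_0>0$,
\[
\sup_{x:\,f(x)\geqslant c_0}|\rh_{n,k_n}(x)-r(x)|=O_{a.s.}\left(\left(\frac{k_n}{n}\right)^{s/p}+\sqrt{\frac{\log n}{k_n}}\right).
\]
If $b_n\geqslant\varepsilon_n$, then also $\sup_{x\in\R^p}f(x)|\rh_{n,k_n}(x)-r(x)|=O_{a.s.}(b_n)$.
\end{thm}

Some weight is needed on $\R^p$: if $Y=1$ and $f>0$ everywhere, then $r=1$ while $\rh_{n,k}(x)\to0$ as $\|x\|\to\infty$.

Finally, the loss in Theorem \ref{Tlower} comes from using the same $k$ at every point. Let $\widehat k(x)$ be the least minimizer over $\underline k_n\leqslant k\leqslant n$ of
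\[
\Delta_{n,k}(x)=\min\left\{R_{n,k}(x)^s,\left(\frac kn\right)^\theta\right\}+\frac{\sqrt{k\log n}}{nR_{n,k}(x)^p}.
\]
This quantity depends only on the data and on $s$. Choosing $k$ locally by balancing two such terms is an idea used for regression in \cite{kpotufe11}. Here it gives the minimax rate of density estimation \cite{stone83}. For all $s$ and $p$, that rate is faster than $\ell_n^{s/(2s+2p)}$, the smallest order of \eqref{old}.

\begin{thm}\label{Tlocal}
Under Assumptions \ref{Af} and \ref{AK},
\[
\sup_{x\in\R^p}|\fh_{n,\widehat k(x)}(x)-f(x)|=O_{a.s.}\left(\ell_n^{s/(2s+p)}\right).
\]
If Assumption \ref{AY} also holds, $b_n=\ell_n^{s/(2s+p)}$ and $M_n^2b_n\to0$, then the same uniform rate holds for $|\gh_{n,\widehat k(x)}(x)-g(x)|$ and for $f(x)|\rh_{n,\widehat k(x)}(x)-r(x)|$.
\end{thm}

\section{Proofs of the theorems}\label{proofs}

We first establish six lemmas and then deduce the theorems in order. The letters $C,c$ denote positive nonrandom constants that do not depend on $n,k,x$. We write $P$ for the law of an observation, $P_n$ for the empirical measure, $t=k/n$ and $R=R_{n,k}(x)$. With $\overline\phi_h(x)=\int K(u)\phi(x+hu)\,du$, we have
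\[
\fh_{n,k}(x)-\overline f_R(x)=R^{-p}(P_n-P)K_{x,R}.
\]

\subsection{Preliminary results}

\begin{lem}\label{vc}
Let $\mathcal G$ be of VC type with bound $U$. There are $C$ and $n_0$, depending only on $A$ and $\nu$, such that for $n\geqslant n_0$, with probability at least $1-n^{-3}$,
\[
|(P_n-P)\gamma|\leqslant C\left(\sqrt{\ell_nP\gamma^2}+U\ell_n\right)\quad\text{for all }\gamma\in\mathcal G .
\]
\end{lem}

\noindent\textbf{Proof.} We may take $U=1$ and, by dominated convergence, $\mathcal G$ countable. We use Talagrand's inequality together with Proposition 1 of \cite{einmahl05}; both are stated in Section 2 of that paper. They show that if $\sup_{\mathcal G}P\gamma^2\leqslant w^2\leqslant1$ and $nw^2\geqslant16\nu\log(A'/w)$, where $A'=\max(A^{1/\nu},e)$, then for $z>0$
\begin{multline*}
\mathbb P\left\{n\sup_{\mathcal G}|(P_n-P)\gamma|>A_1\left(w\sqrt{\nu n\log(A'/w)}+z\right)\right\}\\
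\leqslant2e^{-A_2z^2/(nw^2)}+2e^{-A_2z},
\end{multline*}
with universal $A_1,A_2>0$. For $C_1,C_2$ large, $w^2\geqslant C_1\ell_n$ and $z=C_2w\sqrt{n\log n}$, the supremum is thus at most $Cw\sqrt{\ell_n}$ with probability at least $1-n^{-4}$. Apply this to the subclasses $\{\gamma:P\gamma^2\leqslant4^{-j}\}$ with $C_1\ell_n\leqslant4^{-j}\leqslant1$, of which there are fewer than $n$. For each $\gamma$, use the smallest subclass containing it.\hfill$\square$

\begin{lem}\label{bias}
Let Assumption \ref{AK} hold. If $[\phi]_s\leqslant L$ and $\int_{\B(x,h)}|\phi|\leqslant m$, where $m>0$, then
\begin{align}
|\phi(x)|&\leqslant C\left(mh^{-p}+L^{1-\theta}m^\theta\right),\label{height}\\
|\overline\phi_h(x)-\phi(x)|&\leqslant C\min\left\{Lh^s,L^{1-\theta}m^\theta\right\},\label{bias1}
\end{align}
with $C$ depending only on $K,s,p$. Moreover $0<\beta_*\leqslant\beta_K<\infty$, and for $f\in\F$,
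\begin{equation}\label{bias2}
|\overline f_h(x)-f(x)|\leqslant\beta_KL^{1-\theta}P(\B(x,h))^\theta .
\end{equation}
\end{lem}

\noindent\textbf{Proof.} For $0<\rho\leqslant h$, Taylor's formula and Assumption \ref{AK} give
\[
|\overline\phi_\rho(x)-\phi(x)|\leqslant CL\rho^s,\qquad|\overline\phi_\rho(x)|\leqslant Cm\rho^{-p}.
\]
Let $h_0=(m/L)^{1/(s+p)}$, so that $Lh_0^s=mh_0^{-p}=L^{1-\theta}m^\theta$. The choice $\rho=\min(h,h_0)$ gives \eqref{height}. If $h\leqslant h_0$, then \eqref{bias1} is the first inequality with $\rho=h$. If $h>h_0$, it follows from the second one and \eqref{height}. In particular $\beta_K<\infty$. Clearly $\beta_*>0$. For $\phi\in\Phi$, inserting $\rho^s\phi(\cdot/\rho)$ in the definition of $\beta_K$ and letting $\rho\to0$ gives $\beta_K\geqslant\phi(0)/(\int\phi)^\theta$. Hence $\beta_K\geqslant\beta_*$.

By homogeneity,
\[
\left|\int K\phi-\phi(0)\right|\leqslant\beta_K[\phi]_s^{1-\theta}\left(\int_\B\phi\right)^\theta
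\]
for all compactly supported $\phi\geqslant0$ with $[\phi]_s<\infty$. This extends to bounded $\phi\geqslant0$ with $[\phi]_s<\infty$. Indeed, the derivatives of such a function up to order $q$ are bounded, so Leibniz's formula gives $[\phi\,\chi(\cdot/\lambda)]_s\leqslant[\phi]_s+O(\lambda^{-\alpha})$ as $\lambda\to\infty$, while $\chi(\cdot/\lambda)=1$ on $\B$ for $\lambda$ large. Taking $\phi(u)=f(x+hu)$ and using $s(1-\theta)=p\theta$ gives \eqref{bias2}.\hfill$\square$

\begin{lem}\label{master}
Under Assumptions \ref{Af} and \ref{AK}, almost surely, for $n$ large, all $\underline k_n\leqslant k\leqslant n$ and all $x$,
\begin{gather}
|P(\B(x,R))-t|\leqslant\tfrac12\sqrt{k_0t\ell_n}\leqslant t/2,\qquad R^p\geqslant\frac{t}{2Hv_p},\label{mass}\\
|\fh_{n,k}(x)-\overline f_R(x)|\leqslant CR^{-p}\sqrt{t\ell_n},\label{stoch}
\end{gather}
and $|\fh_{n,k}(x)-f(x)|\leqslant C\Delta_{n,k}(x)$. If Assumption \ref{AY} holds, then also $|\gh_{n,k}(x)-g(x)|\leqslant C\Delta_{n,k}(x)$.
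\end{lem}

\noindent\textbf{Proof.} By Lemma \ref{vc} and the Borel--Cantelli lemma, almost surely for $n$ large,
\begin{equation}\label{balls}
|P_n(E)-P(E)|\leqslant C\left(\sqrt{\ell_nP(E)}+\ell_n\right)
\end{equation}
for all open balls $E$, with $C$ depending only on $p$. By monotone limits it also holds for closed balls. The ball $\B(x,R)$ has empirical mass at most $t$, its closure has empirical mass at least $t$, and both have the same probability $m$. Hence $|m-t|\leqslant C(\sqrt{\ell_nm}+\ell_n)$. For $t\geqslant\ell_n$ this gives $m\leqslant Ct$, and then $|m-t|\leqslant C_0\sqrt{t\ell_n}$ with $C_0=C_0(p)\geqslant1$. We set $k_0=4C_0^2$. Since $m\leqslant Hv_pR^p$, \eqref{mass} follows.

Next, $PK_{x,R}^2\leqslant2\|K\|_\infty^2t$, so Lemma \ref{vc} gives \eqref{stoch}. Adding \eqref{bias1} yields the bound for $\fh_{n,k}$.

For $\gh_{n,k}$, put $T=\sqrt{t/\ell_n}\geqslant M_n$. The functions $\gamma_{x,h}(z,y)=y\mathds 1_{\{|y|\leqslant T\}}K_{x,h}(z)$ form a class of VC type with bound $T\|K\|_\infty$ and the same $A,\nu$ as $\mathcal K$. Since $\sum n\cdot n^{-3}<\infty$, Lemma \ref{vc} applies for all $k$ at once, almost surely for $n$ large. For such $n$ we have $\gh_{n,k}(x)=R^{-p}P_n\gamma_{x,R}$, and by \eqref{mass}
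\[
P\gamma_{x,R}^2\leqslant2\tau^2\|K\|_\infty^2t,\qquad
|P\gamma_{x,R}-R^p\overline g_R(x)|\leqslant2\tau^2\|K\|_\infty\,t/T .
\]
As $T\ell_n=t/T=\sqrt{t\ell_n}$, we get $|\gh_{n,k}(x)-\overline g_R(x)|\leqslant CR^{-p}\sqrt{t\ell_n}$. It remains to apply \eqref{bias1} to $g$, using $\int_{\B(x,R)}|g|\leqslant2\tau t$.\hfill$\square$

\bigskip

The next lemma is the upper half of a law of the logarithm that is uniform in the bandwidth. Its proof follows the usual blocking scheme (see \cite{gine02,varron12}), with a condition on the mass of the ball in place of compactness.

\begin{lem}\label{lol}
Let Assumptions \ref{Af} and \ref{AK} hold, and fix $0<a<1/2$ and $\lambda>0$. Almost surely,
\[
|(P_n-P)K_{x,h}|\leqslant(1+o(1))\|K\|_2\sqrt{2Hh^p\log(h^{-p})/n}
\]
uniformly over all $(x,h)$ with $n^{a/2-1}\leqslant h^p\leqslant n^{-a/2}$ and $P(\B(x,h))\geqslant h^p/\lambda$.
\end{lem}

\noindent\textbf{Proof.} Fix $0<\eta<1$ and put $h_j=(1+\eta)^{-j}$ and $n_i=\lceil(1+\eta)^i\rceil$. Let $Z_j$ be the set of points $z$ of the lattice $\eta p^{-1/2}h_j\mathbb Z^p$ with $P(\B(z,3h_j))\geqslant h_j^p/\lambda$. These balls have bounded overlap, so $\#Z_j\leqslant C_\eta h_j^{-p}$.

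We use the maximal Bernstein inequality. For partial sums $S_n$ of i.i.d.\ centered variables bounded by $U$ with variance at most $w^2$, it states that
\[
\mathbb P\left(\max_{n\leqslant N}|S_n|>y\right)\leqslant2\exp\left(-\frac{y^2}{2Nw^2+2Uy/3}\right).
\]
Here $PK_{z,h_j}^2\leqslant H\|K\|_2^2h_j^p$. Hence, for $i$ large and $n_i^{a/3-1}\leqslant h_j^p\leqslant n_i^{-a/3}$, the inequality
\begin{equation}\label{grid}
\max_{n\leqslant n_i}n|(P_n-P)K_{z,h_j}|\leqslant(1+\eta)\|K\|_2\sqrt{2Hn_ih_j^p\log(h_j^{-p})}
\end{equation}
fails with probability at most $2h_j^{p(1+\eta)}$. The sum over $z\in Z_j$ and over these $j$ is $O(n_i^{-a\eta/3})$, which is summable in $i$. So almost surely all these inequalities hold for $i$ large.

Given $n,x,h$ as in the statement, choose $i,j$ and a lattice point $z$ with $n_{i-1}<n\leqslant n_i$, $h_j\leqslant h<h_{j-1}$ and $\|x-z\|\leqslant\eta h_j$. Then $\B(x,h)\subset\B(z,3h_j)$, so $z\in Z_j$ and \eqref{grid} applies for $n$ large. Moreover $P(K_{x,h}-K_{z,h_j})^2\leqslant Hh^p\omega(\eta)$, where
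\[
\omega(\eta)=\sup\left\{\|K_{u,\rho}-K\|_2^2:\ \|u\|\leqslant\eta,\ 1\leqslant\rho\leqslant1+\eta\right\}.
\]
Translations and dilations are continuous in $L^2$, so $\omega(\eta)\to0$ as $\eta\to0$. Lemma \ref{vc}, applied to $\mathcal K-\mathcal K$, gives
\[
|(P_n-P)(K_{x,h}-K_{z,h_j})|\leqslant C\left(\sqrt{\omega(\eta)h^p\ell_n}+\ell_n\right)
\]
with $C$ independent of $\eta$. Since $\log(h^{-p})\geqslant\frac a2\log n$ and $\ell_n=o(h^p)$, the claim holds with the factor $(1+\eta)^{3/2}+C\sqrt{\omega(\eta)}+o(1)$. Let $\eta\to0$ along a sequence.\hfill$\square$

\bigskip

The lower bounds rest on the following observation. Where $f$ is constant, the estimator is, after Poissonization, the product of the uniform-kernel estimator and an \emph{independent} factor. No kernel can therefore reduce its fluctuations.

\begin{lem}\label{flat}
Suppose that $f=H$ on some ball. Let $0<a<1/2$ and $k'=\max(k,n^a)$. For kernels $K_{n,k}$ as in Theorem \ref{Tlower}-(i), almost surely,
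\[
\liminf_{n\to\infty}\ \min_{2\leqslant k\leqslant n^{1-a}}\frac{\|\fh_{n,k}-f\|_\infty}{HV_{n,k'}}\geqslant\sigma
\]
with $\sigma=1$. If all the $K_{n,k}$ equal one kernel $K$ with $\int K=1$, this holds with $\sigma=\sigma_K$.
\end{lem}

\noindent\textbf{Proof.} Fix $0<\delta<1$ and put $\varepsilon=(1-\delta)\sigma V_{n,k'}$. Then $\varepsilon\to0$ uniformly in $k$, and
\begin{equation}\label{expo}
k\varepsilon^2/(2\sigma^2)\leqslant(1-\delta)^2\log(n/k').
\end{equation}

\emph{One point.} Replace the sample by a Poisson process of constant intensity $nH$ on $\R^p$. Then $\Gamma=nHv_pR^p$ is a sum of $k$ independent standard exponential variables. Given $R$, the $k$ nearest points, centered at $x$ and divided by $R$, are distributed as $k-1$ independent uniform points of $\B$ and one independent uniform point of the sphere. Call them $U_1,\dots,U_k$. The estimator at $x$ equals $HS/\Gamma$, where $S=v_p\sum_iK_{n,k}(U_i)$ is independent of $\Gamma$. Let $\pi=\mathbb P(|S/\Gamma-1|>\varepsilon)$. Conditioning on $S\geqslant k$ and on $S<k$ gives
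\begin{equation}\label{gamma}
\pi\geqslant\min\left\{\mathbb P\left(\Gamma<\frac{k}{1+\varepsilon}\right),\ \mathbb P\left(\Gamma>\frac{k}{1-\varepsilon}\right)\right\}.
\end{equation}
We claim that, for $n$ large and all $2\leqslant k\leqslant n^{1-a}$,
\begin{equation}\label{pi}
\pi\geqslant(k'/n)^{1-\delta}.
\end{equation}
If not, \eqref{pi} fails along a sequence of pairs $(n,k)$ on which $k\varepsilon^2$ is either bounded or tends to infinity. In the first case, pass to a subsequence on which $k$ is constant or tends to infinity. By continuity or by the central limit theorem, \eqref{gamma} keeps $\pi$ away from $0$. This is a contradiction, since $k'/n\to0$.

In the second case we use the moderate deviation theorem \cite[Theorem 3.7.1]{dembo98}. Let $\xi_i$ be i.i.d.\ and centered, with variance $w^2>0$ and a Laplace transform finite near $0$. Then
\[
\log\mathbb P(\xi_1+\dots+\xi_k>k\eta)\sim-k\eta^2/(2w^2)\quad\text{as }\eta\to0^+,\ k\eta^2\to\infty .
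\]
If $\sigma=1$, then \eqref{gamma} gives $\log\pi\geqslant-(1+o(1))k\varepsilon^2/(2\sigma^2)$. If $\sigma=\sigma_K>1$, put $\rho=1-\sigma^{-2}$ and use
\[
\pi\geqslant\mathbb P\big(S>k(1+\rho\varepsilon)\big)\ \mathbb P\left(\Gamma<k\,\frac{1+\rho\varepsilon}{1+\varepsilon}\right).
\]
The first $k-1$ terms of $S$ are bounded, with mean $1$ and variance $\sigma^2-1$, and the last one is $O(1)=o(k\varepsilon)$. Since $\rho^2/(\sigma^2-1)+(1-\rho)^2=\sigma^{-2}$, we obtain the same bound on $\log\pi$. By \eqref{expo}, this again contradicts the failure of \eqref{pi}.

\emph{Many points.} Now replace the sample by a Poisson process of intensity $nf$. The ball on which $f=H$ contains at least $cn/k'$ disjoint balls of volume $2k'/(nH)$. Call one of them \emph{bad} if it contains at least $k$ points and the error at its center exceeds $H\varepsilon$. By the support condition, this depends only on the points in that ball. The balls are therefore bad independently, each with probability at least
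\[
\pi-\mathbb P(\Gamma\geqslant2k')\geqslant\pi-(2/e)^{k'}\geqslant\pi/2
\]
for $n$ large. By \eqref{pi}, the probability that none is bad is at most $\exp(-cn^{a\delta})$. Conditioning on the total number of points being $n$ returns us to the original sample and multiplies this bound by at most $e\sqrt n$. The result is summable over $k\leqslant n$ and $n$. Apply the Borel--Cantelli lemma and let $\delta\to0$.\hfill$\square$

\begin{lem}\label{glue}
Assume \eqref{room}. Let $\phi_i\in\Phi$ and $D_{i,j}>0$ be given for $i,j\geqslant1$. There are integers $J_i$, points $z_{i,j}$ and a density $f\in\F$, equal to $H$ on some ball, such that
\[
f(z_{i,j}+u)=Lj^{-s}\phi_i(ju)\qquad\text{for }\|u\|<D_{i,j},\ j\geqslant J_i .
\]
\end{lem}

\noindent\textbf{Proof.} The function $\varphi_{i,j}=Lj^{-s}\phi_i(j\,\cdot)$ has seminorm $L$ and integral $Lj^{-s-p}\int\phi_i$. As $s+p>1$, we can choose $J_i$ so that $\varphi_{i,j}\leqslant H$ for $j\geqslant J_i$ and $\sum_{j\geqslant J_i}\int\varphi_{i,j}\leqslant2^{-i-1}$. The function $f_0=H\chi(H^{1/p}\cdot)$ has integral $1/2$ and seminorm at most $L$. To the family $\{\varphi_{i,j}:i\geqslant 1,\,j\geqslant J_i\}$ we add $f_0$ and $\rho f_0$, with $\rho\in[0,1]$ chosen to make the total integral equal to $1$.

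Enclose the support of each member in a ball centered at $0$, of radius at least $D_{i,j}$ in the case of $\varphi_{i,j}$. Enumerate the members and translate them one after another, so that the balls of any two members $\varphi,\varphi'$ are at distance at least
\[
1+\left\{(\|D^q\varphi\|_\infty+\|D^q\varphi'\|_\infty)/L\right\}^{1/\alpha}.
\]
Let $f$ be the sum of the translates. If $x$ and $y$ lie in two different supports, this separation gives $\|D^qf(x)-D^qf(y)\|\leqslant L\|x-y\|^\alpha$. Otherwise at most one member is involved, and the same inequality holds. Thus $f\in\F$.\hfill$\square$

\subsection{Proof of Theorem \ref{Trate}}

By Lemma \ref{master}, it is enough to bound $\Delta_{n,k}(x)$ by the right side of \eqref{rate}. By \eqref{mass}, its second term is at most $C\sqrt{\ell_n/t}=C\sqrt{\log n/k}$. By \eqref{height} and \eqref{mass}, $f(x)\leqslant C_1(tR^{-p}+t^\theta)$. If $f(x)\geqslant2C_1t^\theta$, this gives $R^s\leqslant C(t/f(x))^{s/p}$. Otherwise $t^\theta\leqslant C(t/f(x))^{s/p}$, because $(1-\theta)s/p=\theta$. In both cases,
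\[
\min(R^s,t^\theta)\leqslant C\min\{(t/f(x))^{s/p},t^\theta\}.
\]

\subsection{Proof of Theorem \ref{Texact}}

All the $o(\cdot)$ terms below are almost sure and uniform in $k\in I_n$ and $x$. For $k\in I_n$ we have $a\log n\leqslant\log(1/t)\leqslant\log n$, and \eqref{mass} gives
\begin{equation}\label{mass2}
P(\B(x,R))=(1+o(1))t,\qquad R^p\geqslant(1-o(1))\frac{t}{Hv_p}.
\end{equation}

\noindent Proof of (i). Fix $\lambda>1$. At points where $R^p>\lambda t$, inequalities \eqref{bias2} and \eqref{stoch} give
\[
|\fh_{n,k}(x)-f(x)|\leqslant(1+o(1))\beta_KL^{1-\theta}t^\theta+C\lambda^{-1}V_{n,k},
\]
with $C$ independent of $\lambda$. At points where $R^p\leqslant\lambda t$, \eqref{bias1} gives $|\overline f_R(x)-f(x)|\leqslant C(\lambda t)^{s/p}=o(t^\theta)$. At these points Lemma \ref{lol} applies, with $2\lambda$ in place of $\lambda$. Together with \eqref{mass2}, it gives
\[
|\fh_{n,k}(x)-\overline f_R(x)|\leqslant(1+o(1))\|K\|_2\sqrt{\frac{2H\log(1/t)}{nR^p}}\leqslant(1+o(1))\sigma_KHV_{n,k}.
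\]
The upper limit in (i) is thus at most $1+C/\lambda$. Let $\lambda\to\infty$ through the integers.

\medskip

\noindent Proof of (ii). Choose $\phi_i\in\Phi$ such that, with $m_i=\int_\B\phi_i$,
\[
\left|\int K\phi_i-\phi_i(0)\right|>(1-2^{-i})\beta_Km_i^\theta .
\]
After adding a small smooth function and renormalizing, we may suppose that $\phi_i>0$ on $\B(0,2)$. Let $f$ be given by Lemma \ref{glue} with $D_{i,j}=2$.

Fix $i$. For $k\in I_n$ put $j=\lceil(Lm_i/t)^{1/(s+p)}\rceil$. Then $j\to\infty$ and $Lm_ij^{-s-p}\sim t$, uniformly in $k$. Take $x=z_{i,j}$. For $0<\rho\leqslant2$,
\[
P(\B(x,\rho/j))=Lj^{-s-p}\int_{\B(0,\rho)}\phi_i ,
\]
and the last integral is strictly increasing in $\rho$. Hence \eqref{mass2} forces $jR\to1$. Therefore
\begin{align*}
|\overline f_R(x)-f(x)|&=Lj^{-s}\left|\int K(u)\phi_i(jRu)\,du-\phi_i(0)\right|\\
&\geqslant(1-2^{-i}-o(1))\beta_KL^{1-\theta}t^\theta .
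\end{align*}
Also $tR^{-p}=O(t^\theta)$, so the right side of \eqref{stoch} is $O(t^\theta\sqrt{\log n/k})=o(t^\theta)$. As $i$ is arbitrary,
\[
\|\fh_{n,k}-f\|_\infty\geqslant(1-o(1))\beta_KL^{1-\theta}t^\theta .
\]
Lemma \ref{flat} gives $\|\fh_{n,k}-f\|_\infty\geqslant(1-o(1))\sigma_KHV_{n,k}$. These two bounds and (i) prove (ii).

\subsection{Proof of Theorem \ref{Tlower}}

Proof of (i). Let $t_n=t_n(\beta_*,1)$. Choose $\phi_i\in\Phi$ with $\phi_i(0)\geqslant(1-2^{-i})\beta_*m_i^\theta$, where now $m_i=\int\phi_i$. This property is invariant under $\phi\mapsto\rho^s\phi(\cdot/\rho)$, so we may suppose that $\phi_i$ is supported in $\B$. Let $j_i(n)$ be the least $j\geqslant1$ with $Lm_ij^{-s-p}\leqslant(1-2^{-i})t_n$.

For given $i$ and $j$, only finitely many $n$ satisfy $j_i(n)=j$. We can therefore choose $D_{i,j}\geqslant1$ such that $\|K_{n,k}\|_\infty D_{i,j}^{-p}\leqslant1/n$ for all these $n$ and all $k\leqslant n$. Let $f$ be given by Lemma \ref{glue}.

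Fix $i$, and put $j=j_i(n)$ and $x=z_{i,j}$ for $n$ large. The ball $\B(x,D_{i,j})$ has probability $Lm_ij^{-s-p}\sim(1-2^{-i})t_n$, and $\ell_n=o(t_n)$. By \eqref{balls}, almost surely for $n$ large, it contains fewer than $nt_n$ observations. For every $k\geqslant nt_n$ we then have $R\geqslant D_{i,j}$, and so $|\fh_{n,k}(x)|\leqslant1/n$. On the other hand,
\[
f(x)=Lj^{-s}\phi_i(0)\geqslant\left((1-2^{-i})^{1+\theta}-o(1)\right)\beta_*L^{1-\theta}t_n^\theta .
\]
Since $i$ is arbitrary, the definition of $t_n$ gives the required bound for the minimum over $k\geqslant nt_n$.

For $k<nt_n$, take $a$ so small that $n^a\leqslant nt_n\leqslant n^{1-a}$ for $n$ large. Then $k'\leqslant nt_n$, so $V_{n,k'}\geqslant V_{n,nt_n}$. Lemma \ref{flat} and \eqref{balance} give the same bound.

\medskip

\noindent Proof of (ii). Clearly $\sigma_{K_0}=1$. Let $\phi\geqslant0$ with $[\phi]_s\leqslant1$, and put
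\[
y=\phi(0),\qquad m=v_p^{-1}\int_\B\phi,\qquad d=y-m .
\]
We first find a lower envelope $\zeta_y$ for $\phi$ and a bound $d_0$ for $|d|$.

If $s\leqslant1$, then $|\phi(u)-y|\leqslant\|u\|^s$. Hence $\phi(u)\geqslant\zeta_y(u):=(y-\|u\|^s)_+$ and $|d|\leqslant d_0:=p/(s+p)$. We put $y_0=1$.

If $s=2$, we average $\phi$ over the orthogonal group. This preserves $y$, $m$ and $\int\phi$, and does not increase the seminorm. Then $\nabla\phi(0)=0$, so $|\phi(u)-y|\leqslant\|u\|^2/2$ and $|d|\leqslant d_0:=p/(2p+4)$. Moreover
\[
0\leqslant\phi(u-\nabla\phi(u))\leqslant\phi(u)-\|\nabla\phi(u)\|^2/2,
\]
so $\sqrt{2\phi}$ is $1$-Lipschitz. It follows that
\[
\phi(u)\geqslant\zeta_y(u):=\begin{cases}y-\|u\|^2/2,&\|u\|\leqslant\sqrt y,\\ (2\sqrt y-\|u\|)_+^2/2,&\|u\|>\sqrt y.\end{cases}
\]
The function $\zeta_y$ is $C^1$, and its Hessian has eigenvalues in $[-1,1]$ outside two spheres. We put $y_0=1/4$.

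In both cases $\zeta_y\in\Phi$ for $y>0$, and integration in polar coordinates gives $\int\zeta_y=v_p\mu y^{1/\theta}$. Thus $\beta_*=(v_p\mu)^{-\theta}$. Since $\beta_{K_0}\geqslant\beta_*$, it remains to prove that
\begin{equation}\label{goal}
|d|\leqslant(m/\mu)^\theta .
\end{equation}
We have $\mu d_0^{p/s}\leqslant1$. This is clear for $s\leqslant1$. For $s=2$ and $p=1,\dots,5$, this number is less than
\begin{equation}\label{numbers}
0.41,\quad0.30,\quad0.25,\quad0.23,\quad0.23
\end{equation}
respectively. If $d\leqslant0$, then $|d|\leqslant\min(m,d_0)\leqslant m^\theta d_0^{1-\theta}\leqslant(m/\mu)^\theta$. If $0<d\leqslant y_0$, then $\phi\geqslant\zeta_y\geqslant\zeta_d$ and $\zeta_d$ vanishes outside $\B$, so $m\geqslant\mu d^{1/\theta}$. This proves \eqref{goal} whenever $d_0\leqslant y_0$.

The remaining case is $s=2$, $p\in\{3,4,5\}$ and $1/4<d\leqslant d_0$. The derivative $\partial_y\zeta_y(u)=\min\{1,(2-\|u\|/\sqrt y)_+\}$ is nondecreasing in $y$. Hence $y\mapsto v_p^{-1}\int_\B\zeta_y$ is convex, and it equals $\mu y^{1+p/2}$ for $y\leqslant1/4$. Its tangent at $1/4$ is $y\mapsto\lambda(y-d_0/2)$, where $\lambda=(2-2^{-p})/(p+1)$. Since $y=d+m$, we obtain
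\[
m\geqslant\frac{\lambda}{1-\lambda}\left(d-\frac{d_0}{2}\right).
\]
It suffices to check that this affine function of $d$ is at least the convex function $\mu d^{1+p/2}$ at the two endpoints. At $d=1/4$ their ratio is $1/(1-\lambda)>1$. At $d=d_0$ we need $\lambda/(2-2\lambda)\geqslant\mu d_0^{p/2}$. For $p=3,4,5$ the left side equals $15/34$, $31/98$ and $21/86$, which exceed the last three numbers in \eqref{numbers}. This proves \eqref{goal}.

\subsection{Proof of Theorem \ref{Treg}}

The assertion on $\gh_{n,k}$ follows from Lemma \ref{master} and the bound on $\Delta_{n,k}$ in the proof of Theorem \ref{Trate}. Dropping the indices and writing $F=\max(\fh,b_n)$, we have
\begin{equation}\label{ratio}
|\rh-r|=\frac{|(\gh-g)-r(F-f)|}{F}\leqslant\frac{|\gh-g|+\tau|F-f|}{F}.
\end{equation}
On $\{f\geqslant c_0\}$, almost surely for $n$ large, $F=\fh\geqslant c_0/2$. The first rate then follows from \eqref{rate} for $\fh$ and $\gh$.

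If $b_n\geqslant\varepsilon_n$, then $\|\fh-f\|_\infty+\|\gh-g\|_\infty\leqslant Cb_n$. Consequently
\[
|F-f|\leqslant|\fh-f|+b_n\leqslant(C+1)b_n,\qquad f\leqslant\fh+Cb_n\leqslant(C+1)F .
\]
Multiplying \eqref{ratio} by $f$ gives the second rate.

\subsection{Proof of Theorem \ref{Tlocal}}

Let $h=\ell_n^{1/(2s+p)}$. By Lemma \ref{master} and the definition of $\widehat k(x)$, the assertions on $\fh$ and $\gh$ follow if we find, for each $x$, one admissible $k$ with $\Delta_{n,k}(x)\leqslant Ch^s$. Put
\[
m=\max\{P(\B(x,h)),h^{s+p}\},\qquad k=\lceil4nm\rceil .
\]
Since $nh^{s+p}=h^{-s}\log n$ and $M_n^2h^s\to0$, we have $\underline k_n\leqslant k\leqslant n$ and $4m\leqslant t\leqslant5m\leqslant Ch^p$ for $n$ large and all $x$. By \eqref{mass}, $P(\B(x,R))\geqslant2m$, so $R>h$. The second term of $\Delta_{n,k}(x)$ is therefore at most $C\sqrt{\ell_n/h^p}=Ch^s$.

The first term is at most $Ch^s$ if $R\leqslant2h$ or $m=h^{s+p}$. Suppose that neither holds. For $z\in\B(x,h)$ we have $\B(z,R/2)\subset\B(x,R)$, so \eqref{height} gives $f(z)\leqslant C(tR^{-p}+t^\theta)$. Integrating over $\B(x,h)$,
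\[
t\leqslant5m\leqslant C\left\{t(h/R)^p+h^pt^\theta\right\}.
\]
Hence $R\leqslant Ch$ or $t^{1-\theta}\leqslant Ch^p$. In either case $\min(R^s,t^\theta)\leqslant Ch^s$.

Finally, the uniform errors of $\fh_{n,\widehat k(\cdot)}$ and $\gh_{n,\widehat k(\cdot)}$ are at most $Cb_n$. The assertion on $\rh$ then follows from \eqref{ratio}, as in the preceding proof.

\end{document}
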